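# THE CRITICAL DIMENSION FOR KERNEL CLASSIFICATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau, Bunea, and Wegkamp (2005) classify a random element of a separable Hilbert space from its first $d$ Fourier coefficients, selecting both $d$ and a smoothing parameter by data splitting. We ask when $d$ may instead be prescribed in advance. We consider kernel rules with a global bandwidth and a compactly supported polynomial kernel, such as the moving window or the Epanechnikov kernel. The rule is trained on $\ell$ observations, and its bandwidth is selected on $m$ others, where $m/\log\ell\to\infty$. If the coefficients are compared in the maximum norm, the rule is universally consistent if and only if $d\to\infty$ and $d2^d=O(\log\ell)$. In the Euclidean norm, the threshold is set by the kissing number of $\mathbb R^d$: for $d\to\infty$ and any $\varepsilon>0$, universal consistency holds if this number is at most $(\log\ell)^{1-\varepsilon}$ and fails if it is at least $(\log\ell)^{1+\varepsilon}$. The counterexamples are noiseless and compactly supported, and they defeat all bandwidths simultaneously.

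*Key words and phrases.* Classification, kernel rule, Fourier expansion, universal consistency, kissing number.

## 1. Introduction

In functional classification, a label $Y\in\{0,1\}$ is to be predicted from an observation $X$ in an infinite dimensional separable Hilbert space $\mathcal X$. A classifier $\phi:\mathcal X\to\{0,1\}$ is judged by its error probability $L(\phi)=\mathbb P\{\phi(X)\ne Y\}$. Write $\zeta(x)=\mathbb E[2Y-1\mid X=x]$. The least possible error $L^*$ is that of the Bayes classifier $\phi^*=\mathbf 1_{\{\zeta>0\}}$, and

$$L(\phi)-L^*=\mathbb E\big[|\zeta(X)|\,\mathbf 1_{\{\phi(X)\ne\phi^*(X)\}}\big],\tag{1}$$

cf. Devroye, Györfi, and Lugosi (1996, Theorem 2.2). When $\phi_n$ is built from $n$ independent copies of $(X,Y)$, the error $L(\phi_n)$ is computed conditionally on these data. The rule is universally consistent if $\mathbb EL(\phi_n)\to L^*$ for every distribution of $(X,Y)$.

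In $\mathbb R^d$, both nearest neighbor rules [Stone (1977)] and kernel rules [Devroye and Wagner (1980)] have this property. Both lose it in function spaces, as shown by Cérou and Guyader (2006) and by Abraham, Biau, and Cadre (2006), respectively. Biau, Bunea, and Wegkamp (2005) restore it by filtering. They keep $d$ coefficients of each observation, apply the $k$-nearest neighbor rule, and select $(d,k)$ on a validation sample. They also point out, crediting a referee, that a kernel rule could take the place of the nearest neighbor rule.

This scheme has been developed in several directions. Fromont and Tuleau (2006) lighten the penalty on $d$; Rossi and Villa (2006) use support vector machines; and Mojirsheibani, Nguyen, and Shaw (2018) use kernel rules for partially observed curves. Gadat, Gerchinovitz, and Marteau (2020) prove a logarithmic lower bound on the rate of a filtered nearest neighbor rule in a Gaussian model. As far as we know, it has not been determined whether a kernel rule needs the selection of $d$ in order to be universally consistent, nor how many coefficients it can tolerate.

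We address both questions. The dimension can be prescribed, although the dimension and the bandwidth cannot both be. For the maximum norm and a training sample of size $\ell$, the admissible dimensions are exactly those for which

$$d\to\infty\qquad\text{and}\qquad d\le\log_2\log\ell-\log_2\log\log\ell+O(1).\tag{2}$$

For the other $p$-norms, a packing number takes the place of $2^d$, and we locate the threshold to first order in its logarithm. These limits concern kernel rules with a global bandwidth. They are not limits on learning in general, since other rules are universally consistent in every separable metric space [Hanneke, Kontorovich, Sabato, and Weiss (2021)].

Our proofs use three earlier ideas. Aldaz (2019, 2021) showed that this packing number is the best measure-independent bound on the $L_1$ norm of averaging over balls of one radius. The comparison of ball averages with martingales on random partitions is familiar in harmonic analysis; see Naor and Tao (2010). Finally, trees with atoms at their nodes go back to Preiss (1979), and were used in classification by Kontorovich, Sabato, and Weiss (2017). We add an inequality that controls ball averages over a range of radii with the right dependence on the dimension, and a matching construction that survives truncation and defeats every bandwidth.

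Section 2 defines the rule and gives the sufficient condition. Section 3 gives the lower bounds, and Section 4 contains the proofs.

## 2. Consistent classification in a prescribed dimension

Fix a complete orthonormal system $\{\psi_j\}$ of $\mathcal X$. Let $x^{(d)}\in\mathbb R^d$ be the vector of the first $d$ coefficients of $x$, and identify $\mathbb R^d$ with the span of $\psi_1,\dots,\psi_d$. Fix $p\in[1,\infty]$. We write $|\cdot|$ for the $p$-norm on $\mathbb R^d$ and $\|\cdot\|$ for the norm of $\mathcal X$.

Throughout the paper, the kernel has the form

$$K(s)=P(s)\mathbf 1_{\{s\le1\}},\qquad s\ge0,$$

where $P$ is a polynomial that is positive on $[0,1)$, normalized so that $\max K=1$. This covers the moving window ($P=1$) and the triangular, Epanechnikov, biweight and tricube kernels. The kernel rule trained on $(X_1,Y_1),\dots,(X_\ell,Y_\ell)$ is

$$\phi_{\ell,h,d}(x)=\begin{cases}1&\text{if }\ \sum_{i=1}^\ell(2Y_i-1)\,K\big(|X_i^{(d)}-x^{(d)}|/h\big)>0\\0&\text{otherwise.}\end{cases}\tag{3}$$

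Let $(d_n)$ be a deterministic sequence of dimensions, and let $n=\ell+m$. Let $\hat h$ minimize, over all $h>0$, the number of errors of $\phi_{\ell,h,d_n}$ on the last $m$ observations, and set $\hat\phi_n=\phi_{\ell,\hat h,d_n}$. We impose the same condition on the split as Biau, Bunea, and Wegkamp (2005):

$$\ell\to\infty,\qquad m\to\infty,\qquad\frac{\log\ell}{m}\to0\qquad\text{as }n\to\infty.\tag{4}$$

The geometry enters through one quantity. Let $\tau_d$ be the largest number of points in the closed unit ball of $(\mathbb R^d,|\cdot|)$ whose mutual distances all exceed 1. It grows exponentially with $d$, and $\tau_d=2^d$ for $p=\infty$ (Lemma 7 below). For $p=2$ it is the strict kissing number, that is, the largest number of directions whose mutual angles exceed $60^\circ$.

For a probability measure $\mu$ on $\mathbb R^d$, write $\mu f=\int f\,d\mu$ and

$$B_t(x)=\{y:|y-x|\le e^{-t}\},\qquad A_tf(x)=\frac1{\mu(B_t(x))}\int_{B_t(x)}f\,d\mu .$$

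The classical consistency proof rests on an inequality of the form $\mu(A_tf)\le\tau_d\,\mu f$ for $f\ge0$. This is of no use when $d\to\infty$ and $\mu f$ is merely small. Averaging over the radius repairs the defect.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$, let $T\ge d$, and put*

$$G=\{x:\mu(B_{T+1}(x))\ge e^{-3dT}\}.$$

*Then, for every Borel function $f:\mathbb R^d\to[0,1]$ and every $a>0$,*

$$\frac1T\int_0^T\!\!\int_GA_tf\,d\mu\,dt\le\mu f+\sqrt{(a+1)\frac{\tau_d}{T}\,\mu f}+C_0\big(e^{-a}+d^{-1/2}\big).\tag{5}$$

The factor $\tau_d$ is thus neutralized once $T$ is of order $\tau_d$. A sample of size $\ell$ allows $T$ to be of order $(\log\ell)/d$, which explains condition (6) below. The lemma also suggests a rule with no selection step. For $T=(\log\ell)/(4d)$, let

$$\bar\phi_{\ell,d}(x)=\mathbf 1\Big\{\frac2T\int_0^{T/2}\phi_{\ell,e^{-t},d}(x)\,dt>\frac12\Big\}$$

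be the majority vote over a fixed range of bandwidths.

**Theorem 2.** *Let $1\le p\le\infty$. Assume that $\ell\to\infty$ and*

$$d_n\to\infty,\qquad d_n\tau_{d_n}=O(\log\ell).\tag{6}$$

*Then $\bar\phi_{\ell,d_n}$ is universally consistent. If (4) holds, so is $\hat\phi_n$.*

No moment, density or continuity assumption is involved. The vote uses no validation sample, so it may be run with $\ell=n$.

## 3. Lower bounds

All our negative results come from one construction.

**Lemma 3.** *For every $\rho>1$ there is $c=c(\rho,K)>0$ with the following property. Let $N_d\ge2$ and $k_d\ge1$ be integers, defined for all large $d$. Suppose that the closed unit ball of $(\mathbb R^d,|\cdot|)$ contains $N_d$ points at mutual distances at least $\rho$, and that*

$$\sum_d\frac{k_d}{N_d}<\infty.$$

*Then there is a distribution of $(X,Y)$, with $X$ compactly supported and $L^*=0$, such that for all large $d$ and all $1\le\ell\le N_d^{k_d}$,*

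$$\mathbb E\inf_{d'\ge d,\ h>0}L(\phi_{\ell,h,d'})\ge c.\tag{7}$$

The infimum is inside the expectation. The bound therefore applies to every method of choosing a global bandwidth, even one that knows the distribution.

For $p=\infty$, the vertices of the cube allow $\rho=2$ and $N_d=2^d$. The choice $k_d=\lceil2^d/d^2\rceil$ then gives a single distribution on which, for all large $d$, the rule with $d$ coefficients needs more than $2^{2^d/d}$ observations to bring its expected error below $c$. Other choices of $k_d$ show that (6) cannot be weakened at all.

**Theorem 4.** *Let $p=\infty$ and assume (4). The following statements are equivalent.*

1. *The rule $\hat\phi_n$ is universally consistent.*
2. *$\mathbb E\inf_{h>0}L(\phi_{\ell,h,d_n})\to0$ whenever $X$ is compactly supported and $L^*=0$.*
3. *$d_n\to\infty$ and $d_n2^{d_n}=O(\log\ell)$.*

The third statement is the same as (2). It does not depend on the kernel. For finite $p$ we have the following counterpart.

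**Theorem 5.** *Let $1\le p<\infty$ and $\varepsilon>0$.*

1. *If (4) holds, $d_n\to\infty$, and $\tau_{d_n}\le(\log\ell)^{1-\varepsilon}$ for all large $n$, then $\hat\phi_n$ is universally consistent.*
2. *There is a distribution, with $X$ compactly supported and $L^*=0$, such that*
$$\liminf_{\ell\to\infty}\ \mathbb E\inf\big\{L(\phi_{\ell,h,d}):h>0,\ \tau_d\ge(\log\ell)^{1+\varepsilon}\big\}>0.$$

For $p=2$, the logarithms of $\tau_d$ and of the ordinary kissing number are asymptotically equivalent (Lemma 7), so either number may be used in Theorem 5. The bounds of Wyner (1965) and of Kabatiansky and Levenshtein (1978) give

$$0.143\,d\le\log\tau_d\le0.279\,d\qquad\text{for all large }d.$$

Hence, under (4) and $d_n\to\infty$, the Euclidean rule is universally consistent if $d_n\le3.5\log\log\ell$, and it is not if $d_n\ge7\log\log\ell$ infinitely often. The gap between these two constants comes from the bounds on kissing numbers. For finite $p$, we do not have a complete answer in the borderline range $\tau_{d_n}=(\log\ell)^{1+o(1)}$.

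Since (7) covers all $d'\ge d$, the lower bounds also restrict rules that do select the dimension. A search over $(d,h)$ cannot be universally consistent if it starts above the threshold.

Finally, the vote or the selection in Theorem 2 cannot be dropped, however slowly the dimension grows.

**Proposition 6.** *Let $1\le p\le\infty$. There are no deterministic sequences $(h_\ell)$ and $(d_\ell)$ for which $\phi_{\ell,h_\ell,d_\ell}$ is universally consistent.*

## 4. Proofs

The symbol $C_K$ denotes a constant that depends only on $K$ and may change from line to line. Given $\mu$, put

$$Z_t(x)=\int K(e^t|y-x|)\,\mu(dy),\qquad\mathcal K_tf(x)=\frac1{Z_t(x)}\int K(e^t|y-x|)f(y)\,\mu(dy).$$

**Proof of Theorem 2.** Write $d=d_n$ and $T=(\log\ell)/(4d)$. Let $\mu$ be the law of $X^{(d)}$, and let $G$ be as in Lemma 1. By (6), $\tau_d/T\le\Gamma$ for some constant $\Gamma$ and all large $n$. By Lemma 7 below, $T\ge d\ge2$ for all large $n$.

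The ball $\{|x|\le e^T\}$ can be covered by at most $(1+4e^{2T+1})^d\le(12e^{2T})^d$ balls of radius $e^{-T-1}/2$. Each of them that meets $G^c$ has mass less than $e^{-3dT}$. Since $|X^{(d)}|\le\sqrt d\,\|X\|$,

$$\mu(G^c)\le\mathbb P\{\sqrt d\,\|X\|>e^T\}+(12e^{-T})^d\to0.$$

For $x\in G$ and $0\le t\le T/2$, we have $Z_t(x)\ge\mu(B_{t+1}(x))\min_{[0,1/e]}K\ge\ell^{-3/4}/C_K$. Define

$$\xi_t(x)=\frac1{\ell Z_t(x)}\sum_{i=1}^\ell(2Y_i-1)K\big(e^t|X_i^{(d)}-x|\big).$$

Its mean is $\mathcal K_t\zeta_d(x)$, where $\zeta_d(x)=\mathbb E[2Y-1\mid X^{(d)}=x]$. Because $K^2\le K$, its variance is at most $1/(\ell Z_t(x))\le C_K\ell^{-1/4}$.

Fix $\varepsilon>0$. By martingale convergence and the density of uniformly continuous functions in $L_1$, there are $d_0$ and a uniformly continuous $g:\mathbb R^{d_0}\to[-1,1]$ such that $\mathbb E|\zeta(X)-g(X^{(d_0)})|\le\varepsilon$. Let $\omega$ be the modulus of continuity of $g$. For $d\ge d_0$, regard $g$ as a function on $\mathbb R^d$ and put $f=|\zeta_d-g|/2$. Then $0\le f\le1$, and $\mu f\le\varepsilon$ by the conditional Jensen inequality.

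If $X^{(d)}\in G$ and $\phi_{\ell,e^{-t},d}(X)\ne\phi^*(X)$, then $|\zeta(X)|\le|\xi_t(X^{(d)})-\zeta(X)|$. Moreover,

$$|\xi_t-\zeta|\le|\xi_t-\mathcal K_t\zeta_d|+2\mathcal K_tf+|\mathcal K_tg-g|+|g-\zeta|.$$

Thus (1) gives

$$\mathbb EL(\phi_{\ell,e^{-t},d})-L^*\le\mu(G^c)+C_K\ell^{-1/8}+2\int_G\mathcal K_tf\,d\mu+\omega(e^{-t})+\varepsilon.$$

Let $\mathcal E_n$ be the average of the left side over $t\in[0,T/2]$. The average of $\omega(e^{-t})$ tends to zero because $T\to\infty$. By Lemma 8 below, Jensen's inequality and Lemma 1,

$$\limsup_{n\to\infty}\mathcal E_n\le\varepsilon+C_K\Big(\varepsilon+\sqrt{(a+1)\Gamma\varepsilon}+C_0e^{-a}\Big)^{1/2}.$$

Letting $\varepsilon\to0$ and then $a\to\infty$ shows that $\mathcal E_n\to0$.

Wherever $\bar\phi_{\ell,d}$ differs from $\phi^*$, so do at least half of the voters. By (1), $\mathbb EL(\bar\phi_{\ell,d})-L^*\le2\mathcal E_n\to0$.

To treat $\hat\phi_n$, condition on the training sample. For fixed $x$, the sum in (3) is a polynomial in $1/h$ on each of at most $\ell+1$ intervals. So $h\mapsto\phi_{\ell,h,d}(x)$ is locally constant outside a set of at most $b=(\ell+1)(\deg P+1)$ points. The classifiers $\phi_{\ell,h,d}$, $h>0$, therefore produce at most $2mb+1$ labelings of any $m$ points. The Vapnik–Chervonenkis bound for empirical risk minimization [Devroye, Györfi, and Lugosi (1996, Chapter 12)] yields

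$$\mathbb EL(\hat\phi_n)-L^*\le\mathcal E_n+O\Big(\sqrt{\log(2mb+1)/m}\Big),$$

which tends to zero under (4). □

**Lemma 7.** *We have $e^{d/32-1}\le\tau_d\le3^d$ for all $p$, and $\tau_d=2^d$ for $p=\infty$. If $p<\infty$ and $0<\delta<1$, there is $\rho>1$ such that, for all large $d$, the closed unit ball contains at least $\tau_d^{1-\delta}$ points at mutual distances at least $\rho$. For $p=2$, the logarithm of the ordinary kissing number is $(1+o(1))\log\tau_d$.*

*Proof.* The upper bound follows by comparing volumes. For $p=\infty$, the unit ball is a union of $2^d$ cubes of diameter 1, and its $2^d$ vertices are at mutual distance 2.

Let $p<\infty$. The lower bound is trivial for $d<4$, so let $k=\lfloor d/4\rfloor\ge1$. By Hoeffding's inequality, the proportion of words in $\{1,2,3,4\}^k$ that agree with a given word in at least $k/2$ places is at most $e^{-k/8}$. A greedy choice gives at least $e^{k/8}$ words, any two of which disagree in more than $k/2$ places. Encode each letter by the corresponding coordinate vector of $\mathbb R^4$, multiplied by $k^{-1/p}$. The words become unit vectors at mutual distances greater than 1.

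Next let $0<\gamma<1$, and now put $k=\lceil\gamma d\rceil$. If $|x|\le1$, the $d-k$ coordinates of smallest absolute value contribute at most $1-\gamma$ to $|x|^p$. Approximate the other $k$ coordinates by a $\gamma/2$-net of the unit ball of $\mathbb R^k$, which may be chosen with at most $(5/\gamma)^k$ points. It follows that the unit ball of $\mathbb R^d$ is covered by at most

$$\binom dk(5/\gamma)^k\le(5e/\gamma^2)^k$$

balls of radius $1/\rho:=(1-\gamma/2)^{1/p}$. For small $\gamma$ and all large $d$, this number is at most $\tau_d^\delta$. One of the balls then contains at least $\tau_d^{1-\delta}$ points of a configuration attaining $\tau_d$. Translate that ball to the origin and dilate it by $\rho$.

For $p=2$, apply the same argument to a largest set of unit vectors at mutual distances at least 1. It shows that the ordinary kissing number, which is at least $\tau_d$, is at most $\tau_d^{1+\delta}$ for all large $d$. □

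**Lemma 8.** *In the setting of Lemma 1, if $T\ge2$ and $x\in G$, then*

$$\frac2T\int_0^{T/2}\mathcal K_tf(x)\,dt\le C_K\Big(\frac1T\int_0^TA_tf(x)\,dt\Big)^{1/2}.$$

*Proof.* Let $\alpha$ be the multiplicity of 1 as a root of $P$. If $\alpha=0$, then $\mathcal K_tf\le C_KA_tf$, and the claim follows because $A_tf\le1$.

Let $\alpha\ge1$. For $-\infty<v\le\infty$, the value $K(e^{-v})$ lies between two positive constant multiples of $\int_0^1w^{\alpha-1}\mathbf 1_{\{w\le v\}}\,dw$. Put $M(u)=\mu(B_u(x))$. Put $F(u)=A_uf(x)$ on $[0,T]$, and $F=0$ elsewhere. For $0\le t\le T/2$, Fubini's theorem gives

$$\mathcal K_tf(x)\le C_K\,\frac{\int_0^1w^{\alpha-1}M(t+w)F(t+w)\,dw}{\int_0^1w^{\alpha-1}M(t+w)\,dw}.$$

Let $F^*(t)=\sup_{r>0}r^{-1}\int_t^{t+r}F$. For every $r>0$,

$$\int_0^rw^{\alpha-1}F(t+w)\,dw\le r^\alpha F^*(t)=\alpha F^*(t)\int_0^rw^{\alpha-1}\,dw.$$

Since $M$ is nonincreasing, the sets $\{w\in[0,1]:M(t+w)>s\}$ are intervals starting at 0. Integrating over $s$, we obtain $\mathcal K_tf(x)\le C_KF^*(t)$. The one-sided Hardy–Littlewood inequality gives $\int(F^*)^2\le4\int F^2\le4\int F$, and the Cauchy–Schwarz inequality finishes the proof. □

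**Proof of Lemma 1.** The left side of (5) is at most 1, so we may assume that $d$ exceeds a suitable absolute constant. We only consider centers in the support of $\mu$.

*Step 1: three estimates.* Define

$$H_t(y)=\int_{B_t(y)}\frac{\mu(dx)}{\mu(B_t(x))},$$

so that $\mu(A_tg)=\mu(gH_t)$ for $g\ge0$. The first estimate is

$$H_t(y)\le\tau_d.\tag{8}$$

It is due to Aldaz (2019); here is a short proof in the style of the Caro–Wei bound for graphs. Draw an infinite i.i.d. sequence from $\mu$. Retain a term if it lies in $B_t(y)$ and is at distance more than $e^{-t}$ from all earlier terms. At most $\tau_d$ terms are retained, and their expected number is

$$\sum_{i\ge1}\int_{B_t(y)}\big(1-\mu(B_t(x))\big)^{i-1}\mu(dx)=H_t(y).$$

Secondly, by Fubini's theorem,

$$\int_{B_t(x)}H_u\,d\mu=\int\frac{\mu(B_t(x)\cap B_u(z))}{\mu(B_u(z))}\,\mu(dz)\le\mu\{z:|z-x|\le e^{-t}+e^{-u}\}.\tag{9}$$

Thirdly, $V_x(t)=-\log\mu(B_t(x))$ is nonnegative and nondecreasing on $\mathbb R$. For $x\in G$ and $0\le s\le1$, telescoping gives

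$$\frac1T\int_0^T\big[V_x(t+s)-V_x(t-s)\big]dt\le\frac{2s\,V_x(T+1)}T\le6sd.\tag{10}$$

*Step 2: a martingale.* Put $\lambda=d\log2$ and $I_j=[j\lambda,(j+1)\lambda)$ for $j\ge0$. Let $\mathcal P_j$ be the grid of half-open cubes of side $2^{-jd}=e^{-j\lambda}$, with all grids shifted by the same uniform random vector in $[0,1]^d$. These partitions are nested. Let $f_j$ be the conditional expectation of $f$ given $\mathcal P_j$ under $\mu$, and let $g_j=f_{j+1}-f_j$. For every shift, $|g_j|\le1$ and

$$\sum_{j\ge0}\mu(g_j^2)\le\mu(f^2)\le\mu f.\tag{11}$$

Call $t\in I_j$ *central* if it is at distance at least $\sqrt d$ from both ends of $I_j$. The other values of $t$ contribute at most $2\sqrt d\,(1/\lambda+1/T)=O(d^{-1/2})$ to the left side of (5). For central $t\in I_j$, we use

$$A_tf\le A_tf_j+A_t|g_j|+|A_t(f-f_{j+1})|.\tag{12}$$

Since the left side does not depend on the shift, we may average the right side over it.

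*Step 3: the first and last terms of (12).* The probability that $B_t(x)$ is not contained in the cell of $\mathcal P_j$ containing $x$ is at most $2de^{j\lambda-t}\le2de^{-\sqrt d}$. When it is contained in that cell, $A_tf_j(x)=f_j(x)$. As $\mu f_j=\mu f$, the first term contributes at most $\mu f+2de^{-\sqrt d}$.

Put $s=2de^{-\sqrt d}$, which is at most 1 for large $d$. The cells of $\mathcal P_{j+1}$ have diameter at most $de^{-(j+1)\lambda}\le se^{-t}/2$. Since $e^{-s}+s/2\le1$, every such cell that meets $B_{t+s}(x)$ lies in $B_t(x)$. The integral of $f-f_{j+1}$ over each cell is zero, so

$$|A_t(f-f_{j+1})(x)|\le1-\frac{\mu(B_{t+s}(x))}{\mu(B_t(x))}\le V_x(t+s)-V_x(t).$$

By (10), the last term contributes at most $12d^2e^{-\sqrt d}$.

*Step 4: the middle term of (12).* Applying (8) for each $t\in I_j$ would lose a factor $\lambda$, and with it the exact threshold. Instead, we set aside the points that have already received a large total weight at smaller radii. For $t\in I_j$, let

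$$S_t(y)=\int_{I_j\cap[t+a,\infty)}H_u(y)\,du,\qquad W_t=\{y:S_t(y)>\tau_d\}.$$

Then

$$A_t|g_j|\le A_t\mathbf 1_{W_t}+\big(A_t(g_j^2\mathbf 1_{W_t^c})\big)^{1/2}.\tag{13}$$

For fixed $y$, the function $t\mapsto S_t(y)$ is continuous and nonincreasing on $I_j$, and it vanishes near the right end. Let $t_0$ be the first $t\in I_j$ with $S_t(y)\le\tau_d$. By (8),

$$\int_{I_j}H_t(y)\mathbf 1_{W_t^c}(y)\,dt=\int_{t_0}^{(j+1)\lambda}H_t(y)\,dt\le a\tau_d+S_{t_0}(y)\le(a+1)\tau_d.$$

Together with (11), this gives

$$\sum_{j\ge0}\int_{I_j}\mu\big(A_t(g_j^2\mathbf 1_{W_t^c})\big)\,dt\le(a+1)\tau_d\,\mu f.$$

By the Cauchy–Schwarz inequality, the second term of (13) contributes at most the square root in (5).

For the first term of (13), put $\Delta_x(t)=V_x(t)-V_x(t-e^{-a})$. If $u\ge t+a$, then $e^{-t}+e^{-u}\le\exp(-t+e^{-a})$. Therefore (9) and Lemma 7 give

$$A_t\mathbf 1_{W_t}(x)\le\frac{A_tS_t(x)}{\tau_d}\le\frac\lambda{\tau_d}\,e^{\Delta_x(t)}\le\lambda e^{1-d/32+\Delta_x(t)}.$$

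Use this bound when $\Delta_x(t)\le d/64$, and the bound 1 otherwise. In both cases,

$$A_t\mathbf 1_{W_t}(x)\le\lambda e^{1-d/64}+64\,\Delta_x(t)/d.$$

By (10) with $s=e^{-a}$, this term contributes at most $\lambda e^{1-d/64}+384e^{-a}$. Adding the contributions proves (5). □

**Proof of Lemma 3.** We build finitely many trees whose leaves have label 1 and whose nodes have label 0. For every bandwidth, there is a tree in which the nodes outvote the leaves.

*Step 1: constants.* Put $\theta=\rho^{1/3}$. Choose an integer $Q$ so large that $\beta=\theta^{-Q}$ satisfies

$$\rho(1-\beta)-2\beta\ge\theta^2.$$

Set

$$\kappa=\min_{[0,1/\theta]}K,\qquad\gamma=1-2^{-\kappa},\qquad b=16Q,\qquad\Lambda=\frac{b+1}\gamma,\qquad\pi_0=\frac1{\Lambda+2}.$$

These numbers depend only on $\rho$ and $K$. Note that $b\pi_0<1$.

Choose $d_0$ such that $\Lambda\sum_{d\ge d_0}k_d/N_d\le1$. Let $D_1\le D_2\le\cdots$ list the integers $d\ge d_0$, with $d$ repeated $k_d$ times. Then $D_j\le d_0+j$. Let $U_j$ be a set of $\nu_j=N_{D_j}$ points of the unit ball of $\mathbb R^{D_j}$ at mutual distances at least $\rho$. We have $\Lambda\sum_j1/\nu_j\le1$.

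*Step 2: the trees.* For $1\le q\le Q$ and $j\ge1$, put $r_{q,j}=\theta^{-q}\beta^{j-1}$. The intervals $[r_{q,j},\theta r_{q,j})$ partition $(0,1)$. For an empty, finite or infinite word $u=(u_1,u_2,\dots)$ with $u_j\in U_j$, define

$$z_q(u)=3q\,\psi_1+\frac{1-\beta}\theta\sum_jr_{q,j}u_j.$$

We call $z_q(u)$ a *leaf* of tree $q$ if $u$ is infinite, and a *node* otherwise. Since $\|u_j\|\le\sqrt{d_0+j}$, the series converges uniformly in $\mathcal X$. All these points therefore lie in a compact set, namely a continuous image of $\{1,\dots,Q\}\times\prod_j(U_j\cup\{0\})$.

For a leaf $x=z_q(u)$ and $j\ge1$, let $v_j(x)=z_q(u_1,\dots,u_{j-1})$. Let $\mathcal C_j(x)$ be the set of leaves of tree $q$ whose words begin with $u_1,\dots,u_j$. Truncation does not increase $|\cdot|$, so summing the geometric series gives

$$|x^{(d')}-v_j(x)^{(d')}|\le r_{q,j}/\theta\qquad\text{for all }d'.\tag{14}$$

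We also have

$$|x^{(d')}-y^{(d')}|\ge\theta r_{q,j}\qquad\text{for all leaves }y\notin\mathcal C_j(x)\text{ and all }d'\ge D_j.\tag{15}$$

Indeed, if $y$ belongs to another tree, the distance is at least $3-2=1\ge\theta r_{q,j}$. Otherwise the two words first differ at some $i\le j$. Truncation leaves $U_i$ unchanged, and so the distance is at least

$$\theta^{-1}r_{q,i}\big(\rho(1-\beta)-2\beta\big)\ge\theta r_{q,i}\ge\theta r_{q,j}.$$

In particular, different pairs $(q,u)$ give different leaves.

*Step 3: the distribution.* With probability $\pi_0$, let $Y=1$ and $X=z_q(u)$, where $q,u_1,u_2,\dots$ are independent and uniform. The leaves of each tree receive mass $\pi_0/Q$, and each set $\mathcal C_j(x)$ receives mass

$$\pi_j=\frac{\pi_0}{Q\nu_1\cdots\nu_j},\qquad j\ge1.$$

For every $q$ and every word of length $j-1$, place mass $\Lambda\pi_j$, with label 0, at the corresponding node. These masses add up to $\Lambda\pi_0\sum_j1/\nu_j\le\pi_0$. The remaining mass is at least $1-2\pi_0=\Lambda\pi_0$. Place it, with label 0, at the root $3\psi_1$ of the first tree.

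The law of $X$ is atomless given $Y=1$, and it is concentrated on a countable set given $Y=0$. Hence $L^*=0$.

*Step 4: the votes.* For a leaf $x$, let $\mathcal C_0(x)$ be the set of all leaves, and let $v_0(x)=3\psi_1$. For $j\ge0$, let $R_j$ count the training observations with label 1 in $\mathcal C_j(x)$, and let $R_j'$ count those with label 0 at $v_j(x)$. These are multinomial counts with probabilities $\pi_j$ and $w_j\ge\Lambda\pi_j$.

On the event $\{R_j>\kappa R_j'\}$ we have $R_j\ge1$, so the nonnegative variable $2(2^{R_j}-1)2^{-\kappa R_j'}$ is at least 1. Consequently,

$$\begin{aligned}\mathbb P\{R_j>\kappa R_j'\}&\le2\big[(1+\pi_j-\gamma w_j)^\ell-(1-\gamma w_j)^\ell\big]\\&\le2\ell\pi_j(1+\pi_j-\gamma w_j)^{\ell-1}\\&\le2\ell\pi_j(1-b\pi_j)^{\ell-1}.\end{aligned}$$

Since $\pi_j\le2(\pi_j-\pi_{j+1})$, we obtain, for every $\ell\ge1$,

$$\sum_{j\ge0}\mathbb P\{R_j>\kappa R_j'\}\le4\int_0^{\pi_0}\ell(1-bs)^{\ell-1}ds\le\frac4b=\frac1{4Q}.\tag{16}$$

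Now fix $d\ge d_0$ and $\ell\le N_d^{k_d}$. Let $J$ be the last index with $D_J=d$. Then $\nu_1\cdots\nu_J\ge\ell$, and therefore

$$\mathbb P\{R_J>0\}\le\ell\pi_J\le\frac{\pi_0}Q\le\frac1{4Q}.$$

Call the leaf $x$ *lost* if $R_J=0$ and $R_j\le\kappa R_j'$ for all $j\ge0$. Each leaf is lost with probability at least $1-1/(2Q)$. By Fubini's theorem, the label 1 mass $\Xi$ of the leaves that are not lost satisfies $\mathbb E\,\Xi\le\pi_0/(2Q)$.

*Step 5: all bandwidths fail.* Let $d'\ge d$ and $h>0$, and consider the sum in (3) in dimension $d'$. There are three cases.

- Suppose $h\ge1$. By (14) with $j=1$, the sum at a lost leaf of the first tree is at most $R_0-\kappa R_0'\le0$.
- Suppose $r_{q,j}\le h<\theta r_{q,j}$ with $j\le J$. By (14) and (15), the sum at a lost leaf of tree $q$ is at most $R_j-\kappa R_j'\le0$.
- Suppose $r_{q,j}\le h<\theta r_{q,j}$ with $j>J$. By (15) at level $J$, the sum at a lost leaf of tree $q$ is at most $R_J=0$.

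In each case, all lost leaves of one tree are misclassified. Hence $L(\phi_{\ell,h,d'})\ge\pi_0/Q-\Xi$. The right side depends on neither $h$ nor $d'$, so (7) holds with $c=\pi_0/(2Q)$. □

**Proof of Theorem 4.** Statement 3 implies statement 1 by Theorem 2 and Lemma 7. Statement 1 implies statement 2 because $\inf_hL(\phi_{\ell,h,d_n})\le L(\hat\phi_n)$.

Assume statement 2. If $d_n\le d$ infinitely often, take $Y$ uniform on $\{0,1\}$ and $X=Y\psi_{d+1}$. Then $L^*=0$, while every classifier based on at most $d$ coefficients has error $1/2$. So $d_n\to\infty$.

Suppose that $d_n2^{d_n}$ is not $O(\log\ell)$. Choose $n_1<n_2<\cdots$ such that the dimensions $d_{n_s}$ increase strictly and the corresponding training sizes $\ell_s$ satisfy

$$\log_2\ell_s\le2^{-s}d_{n_s}2^{d_{n_s}}.$$

Take $\rho=2$ and $N_d=2^d$. Put $k_d=1+\lfloor d^{-1}\log_2\ell_s\rfloor$ if $d=d_{n_s}$, and $k_d=1$ for all other $d$. Then

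$$\sum_d\frac{k_d}{N_d}\le\sum_d2^{-d}+\sum_s2^{-s}<\infty,$$

and $\ell_s\le N_d^{k_d}$ for $d=d_{n_s}$. Lemma 3 now contradicts statement 2. □

**Proof of Theorem 5.** Under the assumptions of the first part, Lemma 7 gives $d_n=O(\log\log\ell)$. So (6) holds and Theorem 2 applies.

For the second part, choose $\delta>0$ with $1-\delta>1/(1+\varepsilon)$. Take $\rho$ from Lemma 7, and put

$$N_d=\lceil\tau_d^{1-\delta}\rceil,\qquad k_d=\lceil\tau_d^{1/(1+\varepsilon)}\rceil.$$

The series $\sum k_d/N_d$ converges because $\tau_d$ grows exponentially. Consider the distribution provided by Lemma 3. Given $\ell$, let $d$ be the least dimension with $\tau_d\ge(\log\ell)^{1+\varepsilon}$. This dimension tends to infinity with $\ell$, and $N_d^{k_d}\ge e^{k_d}\ge\ell$ for large $\ell$. The claim follows from (7). □

**Proof of Proposition 6.** As in the proof of Theorem 4, we may assume that $d_\ell\to\infty$.

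Suppose that $h_\ell\ge h_0>0$ infinitely often. Put mass $\pi$ with label 1 at $h_0\psi_1/2$, and mass $1-\pi$ with label 0 at the origin, where $0<\pi<(1-\pi)\min_{[0,1/2]}K$. Then $L^*=0$. By the law of large numbers, the first atom is misclassified with probability tending to one along this subsequence.

There remains the case $h_\ell\to0$. By Lemma 7, the hypotheses of Lemma 3 hold for some $\rho>1$ and some $(N_d)$, with $k_d=1$. In the notation of its proof, choose $\ell_1<\ell_2<\cdots$ such that

$$d_{\ell_j}\ge D_j,\qquad h_{\ell_1}\le1/\theta,\qquad h_{\ell_{j+1}}\le\beta h_{\ell_j}.$$

Repeat the construction with $r_{q,j}=h_{\ell_j}$ for every $q$. The proofs of (14), (15) and (16), and of $L^*=0$, use only that $r_{q,1}\le1/\theta$ and $r_{q,j+1}\le\beta r_{q,j}$, so they remain valid. At sample size $\ell_j$, a leaf is misclassified whenever $R_j\le\kappa R_j'$. By (16), this has probability at least $3/4$. The expected error is therefore at least $3\pi_0/4$ for every $j$. □
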